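\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\allowdisplaybreaks

\def\mR{{\mathbb R}}
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\cG{{\mathcal G}}
\def\cP{{\mathcal P}}
\def\cX{{\mathcal X}}
\def\cN{{\mathcal N}}
\def\1{{\bf 1}}
\def\lp{\left(}
\def\rp{\right)}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A universal bound on the statistical-computational gap\\ of Gaussian submatrix type problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

We ask how large the statistical-computational gap of the largest average submatrix problem, and of problems like it, can be. Our class consists of all mean-field problems with $N$ variables from a fixed finite alphabet, independent centered Gaussian interactions of order at most $p$ (identically distributed within each order), and arbitrary constraints on the letter frequencies.

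We obtain three results: 1) For every problem in the class, a bounded number of gradient evaluations suffices to reach, with high probability, $\kappa_p$ times the optimum up to an error $\epsilon N$. The constant depends only on $p$; it is $\sqrt{5/6}$ for $p=2$ and $2\sqrt p/(p+1)$ for $p\ge 8$. 2) For Gaussian matrices and all proportional matrix and submatrix dimensions, $O(n^2)$ real arithmetic operations suffice to find a submatrix whose average is at least $91\%$ of the largest one. 3) No algorithm with a bounded number of gradient evaluations can guarantee more than $2\sqrt p/(p+1)$, because of the largest average subtensor problem with small linear size. For $p\ge 8$ the worst gap of such algorithms over the whole class is therefore determined exactly. For $p\le 7$ our two bounds do not meet. The first two results use a recent free energy formula of Boursier, Chen, Ho, Issa, and Mourrat, and need no assumption on the pattern of replica symmetry breaking.

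\vspace*{0.25in} \noindent {\bf Index Terms: Largest average submatrix; Statistical-computational gap; Vector spin glasses; Approximation algorithms}.

\section{Introduction}
\label{sec:intro}

A random optimization problem comes with two natural values: its optimum, and the best value that an efficient algorithm can reach. When they differ, one speaks of a statistical-computational gap (SCG). The theory of the last decade decides, one model at a time, whether a gap should be expected. If the overlap distribution has no gaps, incremental algorithms reach the optimum in many models \cite{Subag21,Montanari19,AMS21}. Otherwise, stable algorithms may be stopped strictly below it \cite{GamarnikLi18,HuangSellke25}. Much less is known about the size of the loss. The two values solve different infinite-dimensional variational problems, which can rarely be evaluated.

The largest average submatrix problem (LASP) \cite{ShabalinWPN09,BhamidiDN17,GamarnikLi18} is a good example. Stojnic \cite{Stojnic26} recently used random duality theory (RDT) to bound its optimum when all dimensions are proportional. Simulations of a simple heuristic came close to these bounds. He took this as evidence that, over a sizeable range of dimensions, any gap is too small to matter in practice.

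We prove that the gap is below $9\%$ for all proportional dimensions, and that this is not a special feature of submatrices. The same bound holds for every mean-field problem with pairwise Gaussian interactions over a finite alphabet. There is an analogous bound for interactions of any order $p$. For $p\geq 8$ it is the best possible for algorithms with boundedly many gradient evaluations, and the tensor version of LASP is an extremal problem. The next section makes these statements precise and relates them to earlier work.

\section{Technical preliminaries, prior work, and contributions}
\label{sec:prelim}

\subsection{Mathematical setup}
\label{sec:setup}

Let $A\in\mR^{m\times n}$ have independent standard normal entries. In the linear regime,
\begin{equation}\label{eq:regime}
\frac mn\to\alpha\in(0,\infty),\qquad \frac{k_1}{n}\to\beta_1\in(0,\alpha),\qquad \frac{k_2}{n}\to\beta_2\in(0,1),
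\end{equation}
and the largest average submatrix value is
\begin{equation}\label{eq:xi}
\xi=\frac1{k_1k_2}\max\left\{y^TAx \;:\; y\in\{0,1\}^m,\ x\in\{0,1\}^n,\ \1^Ty=k_1,\ \1^Tx=k_2\right\}.
\end{equation}

We work with a much larger class. Fix integers $D,p\ge2$. Each of $N$ sites receives one of $D$ letters, which we identify with the basis vectors $e_1,\dots,e_D$ of $\mR^D$. For each $d\le p$ and each $(i_1,\dots,i_d)\in[N]^d$ there is a table of payoffs $g_{i_1\dots i_d}\in(\mR^D)^{\otimes d}$. The tables are independent centered Gaussian vectors, and those of order $d$ have an arbitrary fixed covariance matrix $C_d$. For $x\in\mR^{D\times N}$ with columns $x_i$, set
\begin{equation}\label{eq:H}
H(x)=\sum_{d=1}^pH_d(x),\qquad H_d(x)=N^{-\frac{d-1}2}\sum_{i_1,\dots,i_d}\ip{g_{i_1\dots i_d}}{x_{i_1}\otimes\dots\otimes x_{i_d}} .
\end{equation}
The \emph{type} of an assignment $x\in\{e_1,\dots,e_D\}^N$ is its vector of letter frequencies. A \emph{problem of order $p$} asks to maximize $H$ over a set $\cX_N$, which can be any nonempty union of type classes. The class contains the Ising and Potts spin glasses, Gaussian bisection problems, and the largest average subtensor problem. Corollary \ref{cor:lasp} reduces (\ref{eq:xi}) to it as well.

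Inner products and norms of matrices are the Frobenius ones, and $\preceq$ is the positive semidefinite (PSD) order. One has
\[
\mE H(x)H(x')=N\chi\lp \frac{xx'^T}{N}\rp,\qquad \chi=\sum_{d=1}^p\chi_d,\qquad \chi_d(R)=\ip{C_d}{R^{\otimes d}} .
\]
Moreover, $\nabla\chi_d(R)=\Xi_d(R,\dots,R)$ for the multilinear map $\Xi_d$ defined by
\begin{equation}\label{eq:Xi}
\ip{\Xi_d(R_1,\dots,R_{d-1})}{R}=\sum_{i=1}^d\ip{C_d}{R_1\otimes\dots\otimes R_{i-1}\otimes R\otimes R_i\otimes\dots\otimes R_{d-1}} .
\end{equation}
Tensor products of PSD matrices are PSD, so $\Xi_d$ maps PSD arguments to PSD matrices. Hence
\begin{equation}\label{eq:mono}
0\preceq R'\preceq sR,\quad s\ge1\qquad\Longrightarrow\qquad 0\preceq\nabla\chi(R')\preceq s^{p-1}\nabla\chi(R).
\end{equation}

We write w.h.p.\ for ``with probability tending to one'', and $C$ for constants that depend only on $D$, $p$, and the $C_d$. The usual net bound on the norm of a Gaussian tensor gives, both in expectation and w.h.p.,
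\begin{equation}\label{eq:lip}
\sup_{\|x\|\le3\sqrt N}\|\nabla H_d(x)\|\le C\sqrt N .
\end{equation}
In particular, changing $\epsilon N$ letters changes $H$ by at most $C\sqrt\epsilon N$.

A \emph{gradient algorithm} is a randomized algorithm that sees the tables only through evaluations of $\nabla H$ at adaptively chosen points, the number of which does not grow with $N$. One evaluation costs $O(N^p)$ operations, which is linear in the size of the input. Running times refer to real arithmetic, with unit cost for a random sample and for diagonalizing a $D\times D$ matrix. Our algorithms store finitely many constants that depend on the model and on the accuracy, but not on $N$ or on the tables.

\subsection{Relevant prior work}
\label{sec:prior}

\noindent \underline{\textbf{\emph{Sublinear regime:}}} For small $k\times k$ submatrices, the optimum was found in \cite{BhamidiDN17}. Gamarnik and Li \cite{GamarnikLi18} introduced the incremental greedy procedure (IGP), which reaches a fraction $2\sqrt2/3$ of it. For tensors of order $p$ the fraction is $2\sqrt p/(p+1)$ \cite{HegKiz25,BhaGG26}. Bhamidi, Gamarnik, and Gong \cite{BhaGG26} showed that online algorithms cannot improve on it. In this regime both values are explicit.

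\vspace{.1in}
\noindent \underline{\textbf{\emph{Linear regime:}}} The replica analysis of \cite{ErbaKOZ24} predicts several patterns of replica symmetry breaking, depending on the submatrix size. The plain and lifted RDT upper bounds are due to \cite{Stojnic26}. As shown there, the plain bound is too large by a factor $\sqrt2$ for small square submatrices. It therefore cannot certify any uniform approximation ratio above $0.71$.

\vspace{.1in}
\noindent \underline{\textbf{\emph{Spin glass algorithms:}}} Incremental algorithms were introduced in \cite{Subag21,Montanari19} and extended in \cite{AMS21,HuangSellke24}. For mixed even $p$-spin models they are optimal among Lipschitz algorithms \cite{HuangSellke25}. They reach the optimum under a no overlap gap condition, recently proved for the Sherrington--Kirkpatrick model \cite{Lopatto26,Chen26}. These works characterize the algorithmic value of a given model. We are not aware of earlier work that determines, or nearly determines, its worst ratio to the optimum over all models of a given order.

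\vspace{.1in}
\noindent \underline{\textbf{\emph{Non-convex spin glasses:}}} LASP is a bipartite model, so the classical Parisi formula does not apply to it. After the one-sided bound of \cite{Mourrat21}, the free energy of such models was identified for Ising spins in \cite{CIM26,BM26}. General vector spins were treated by Boursier, Chen, Ho, Issa, and Mourrat \cite{BCHIM26}. Their formula, currently available as a preprint, is the one non-classical result that we use. It is restated in Theorem \ref{thm:hopf}.

\vspace{.1in}
\noindent \underline{\textbf{\emph{Borrowed ideas:}}} Letting different sites decide at different times comes from IGP. Expressing both the optimum and the algorithmic value through martingales comes from \cite{AC15,AMS21,Mourrat23}. The smoothed fixed point equation of Section \ref{sec:fix} is modeled on spatial coupling \cite{KRU11,DJM13}, although we do not alter the random instance. Section \ref{sec:iamp} is a version of incremental message passing \cite{Montanari19,AMS21}, analyzed by Gaussian conditioning as in \cite{Bolthausen14}.

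\subsection{Our contributions}
\label{sec:contr}

Define the decreasing sequence
\begin{equation}\label{eq:kappa}
\kappa_1=1,\qquad \kappa_2=\sqrt{\frac56},\qquad \kappa_p=\sqrt{\frac{32}{(p+1)(17-p)}}\quad(3\le p\le7),\qquad \kappa_p=\frac{2\sqrt p}{p+1}\quad(p\ge8).
\end{equation}

\begin{itemize}
\item Universal guarantee (Theorem \ref{thm:main}): For every problem of order $p$ and every $\epsilon>0$, a gradient algorithm finds w.h.p.\ a feasible $x$ with $H(x)\ge\kappa_p\max_{\cX_N}H-\epsilon N$. The constant $\kappa_p$ does not depend on the alphabet, the covariances, or the constraints.

\item Submatrices of every shape (Corollary \ref{cor:lasp}): Throughout the regime (\ref{eq:regime}), $O(n^2)$ operations suffice to reach a fraction $\sqrt{(5+\varrho)/6}-\epsilon$ of $\xi$, where $\varrho=\min(\beta_1/\alpha,\beta_2)$.

\item An extremal problem (Theorem \ref{thm:hard} and Corollary \ref{cor:sharp}): On subtensors of small linear size, no gradient algorithm exceeds the fraction $2\sqrt p/(p+1)+\epsilon$. Thus $\kappa_p$ is the optimal universal constant for gradient algorithms when $p\ge8$. For $p\le7$ we do not determine the optimal constant; Table \ref{tab:kappa} shows what remains open.
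\end{itemize}

\begin{table}[h]
\caption{Bounds on the best universal ratio of gradient algorithms (rounded)}\vspace{.1in}
\centering
\def\arraystretch{1.2}
\begin{tabular}{||c||c|c|c|c|c|c||c||}\hline\hline
$p$ & $2$ & $3$ & $4$ & $5$ & $6$ & $7$ & $\ge 8$\\ \hline\hline
Achievable & $0.913$ & $0.756$ & $0.702$ & $0.667$ & $0.645$ & $0.632$ & $2\sqrt p/(p+1)$\\ \hline
Upper bound & $0.943$ & $0.866$ & $0.800$ & $0.745$ & $0.700$ & $0.661$ & $2\sqrt p/(p+1)$\\ \hline\hline
\end{tabular}
\label{tab:kappa}
\end{table}

\section{Approximating the optimum via a lifted dual}
\label{sec:main}

We never evaluate the optimum. Instead, we construct one random letter $\sigma$ and one Gaussian vector $w$ such that $\mE\ip\sigma w$ plays two roles, up to small errors. It is an upper bound on the optimum of the damped objective
\begin{equation}\label{eq:damped}
H^\kappa=\sum_{d=1}^p\kappa_dH_d,\qquad\mbox{whose covariance function is}\qquad \chi^\kappa=\sum_{d=1}^p\kappa_d^2\chi_d .
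\end{equation}
It is also the value that an algorithm attains on the true objective $H$. There are four steps:
\begin{enumerate}
\item \emph{Determining the lifted dual}
\item \emph{Finding the schedules}
\item \emph{Handling the lifted dual}
\item \emph{Converting site rules into algorithms.}
\end{enumerate}
They are combined in Section \ref{sec:combine}. Until then we fix a probability vector $\nu\in\mR^D$ with positive entries and types $\nu_N\to\nu$, and set
\[
\rho=\mbox{diag}(\nu),\qquad E(\nu)=\limsup_{N\to\infty}\frac1N\,\mE\max_{x\ \mathrm{of\ type}\ \nu_N}H^\kappa(x).
\]

\subsection{Determining the lifted dual}
\label{sec:dual}

A \emph{path} is a bounded, right-continuous, nondecreasing map from $[0,1)$ to the PSD $D\times D$ matrices. Let $0=\zeta_0<\dots<\zeta_{K+1}=1$, and let $q$ be the step path equal to $q_l$ on $[\zeta_l,\zeta_{l+1})$. Put $q_{-1}=0$ and $\Delta_l=q_l-q_{l-1}$. With $\gamma$ standard normal in $\mR^D$, define
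\begin{equation}\label{eq:rec}
U_K(y)=\log\sum_{s=1}^D\nu_se^{y_s},\qquad U_{l-1}(y)=\frac1{\zeta_l}\log\mE\, e^{\zeta_lU_l(y+\Delta_l^{1/2}\gamma)},\quad 0\le l\le K .
\end{equation}
For $l=0$ the right side is understood as $\mE U_0(y+\Delta_0^{1/2}\gamma)$. Set
\begin{equation}\label{eq:P}
\cP(q)=\min_{h\in\mR^D}\lp U_{-1}(h)-\ip\nu h\rp-\frac12\ip{q_K}{\rho}.
\end{equation}

\begin{theorem}[{\cite[Theorems 1.1 and 2.4]{BCHIM26}}]\label{thm:hopf}
The function $\cP$ depends only on the path and extends to a concave, $L^1$-continuous function of all paths. For $c>0$, let $Z_N$ be the average of $e^{cH^\kappa(x)}$ over the assignments of type $\nu_N$. Then
\begin{equation}\label{eq:hopf}
\lim_{N\to\infty}\frac1N\mE\log Z_N=\inf_P\sup_q\left\{\cP(q)+\frac12\int_0^1\ip qP+\frac{c^2}2\lp\chi^\kappa(\rho)-\int_0^1\chi^\kappa(P)\rp\right\},
\end{equation}
where $P$ and $q$ range over paths.
\end{theorem}

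In the notation of \cite{BCHIM26}, $\cP(q)=-\varphi^\nu(q/2)$, and the right side of (\ref{eq:hopf}) is $t\chi^\kappa(\rho)-f^\nu(t,0)$ with $t=c^2/2$. We have written the cascade average in its recursive form \cite[Theorem 2.9]{Panchenko13} and absorbed the single spin self-overlap term into $h$.

We now attach a Markov chain to a step path $q$. Start at $Y_{-1}=h$. Given the past, let $Y_l=Y_{l-1}+\Delta_l^{1/2}\gamma_l'$, where $\gamma_l'$ has density
\begin{equation}\label{eq:tilt}
\gamma'\longmapsto\exp\lp\zeta_l\lp U_l(Y_{l-1}+\Delta_l^{1/2}\gamma')-U_{l-1}(Y_{l-1})\rp\rp
\end{equation}
with respect to the standard Gaussian measure. Finally, let $\sigma=e_s$ with probability proportional to $\nu_se^{\ip{Y_K}{e_s}}$. Differentiating (\ref{eq:rec}) once and twice gives $\nabla U_{-1}(h)=\mE\sigma$ and, for $0\le l\le K$,
\begin{eqnarray}
M_l&\triangleq&\mE[\sigma\,|\,Y_0,\dots,Y_l]=\nabla U_l(Y_l),\nonumber\\
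\nabla^2U_{l-1}(Y_{l-1})&=&\mE\left[\nabla^2U_l(Y_l)\,|\,Y_{l-1}\right]+\zeta_l\,\mbox{Cov}(M_l\,|\,Y_{l-1}),\qquad \nabla^2U_K(Y_K)=\mbox{Cov}(\sigma\,|\,Y_K).\label{eq:hess}
\end{eqnarray}

The function minimized in (\ref{eq:P}) does not change when a multiple of $\1$ is added to $h$. On the hyperplane $\ip\nu h=0$ it is strictly convex by (\ref{eq:hess}). It is coercive there, uniformly in $q$, since Jensen's inequality gives $U_{-1}(h)\ge\max_s(h_s+\log\nu_s)$. So it has a unique minimizer on this hyperplane, which depends continuously on $(q_0,\dots,q_K)$. We always start the chain at this minimizer. Then $\mE\sigma=\nu$, that is, $\sigma$ has law $\nu$. Set
\begin{equation}\label{eq:Pl}
M_{K+1}=\sigma,\qquad P_{-1}=0,\qquad P_l=\mE M_lM_l^T\quad(0\le l\le K+1).
\end{equation}
The $P_l$ are nondecreasing in $l$ and continuous in $(q_0,\dots,q_K)$, and $P_{K+1}=\rho$.

We generate the chain from independent standard normal vectors $\gamma_0,\dots,\gamma_{K+1}\in\mR^D$. For $l\le K$, we take $\gamma'_l$ to be the image of $\gamma_l$ under the increasing triangular (Knothe) map onto the law (\ref{eq:tilt}). The vector $\gamma_{K+1}$ is used to draw $\sigma$. Then $M_l=\mE[\sigma\,|\,\gamma_0,\dots,\gamma_l]$. By Talagrand's transportation inequality \cite{Talagrand96}, the mean square displacement of the Knothe map is at most twice the relative entropy. Thus
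\begin{equation}\label{eq:T2}
\mE\|\gamma_l'-\gamma_l\|^2\le2\zeta_l\,\mE\left[U_l(Y_l)-U_{l-1}(Y_{l-1})\right].
\end{equation}

\begin{theorem}\label{thm:dual}
Let $c>0$ and $0=Q_{-1}\preceq Q_0\preceq\dots\preceq Q_K$. Consider the chain of the path $q_l=c^2Q_l$, and put $w_l=(Q_l-Q_{l-1})^{1/2}\gamma_l$ and $w=\sum_{l=0}^Kw_l$. Then
\begin{equation}\label{eq:dual}
E(\nu)\le\mE\ip\sigma w+\frac{\log D}c+\frac c2\sum_{l=1}^{K+1}\zeta_l\Big(\chi^\kappa(P_l)-\chi^\kappa(P_{l-1})-\ip{Q_{l-1}}{P_l-P_{l-1}}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Let $P$ be the path equal to $P_l$ on $[\zeta_l,\zeta_{l+1})$. We first show that, for this $P$, the supremum in (\ref{eq:hopf}) is attained at $q$.

Let $q'$ be another step path. We may assume that it uses the same partition, since inserting levels with $\Delta_l=0$ does not change the path $P$. Put $\dot q=q'-q$. By Gaussian interpolation, the right derivative of $U_{-1}(h)$ along $q+s\dot q$ at $s=0$, with $h$ fixed, is
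\[
\frac12\sum_{l=0}^K\ip{\dot q_l-\dot q_{l-1}}{B_l},\qquad B_l=\mE\nabla^2U_l(Y_l)+\zeta_lP_l .
\]
By (\ref{eq:hess}), $B_l-B_{l+1}=-(\zeta_{l+1}-\zeta_l)P_l$ for $0\le l\le K$, where $B_{K+1}=\rho$. The derivative therefore equals $\frac12\ip{\dot q_K}\rho-\frac12\int\ip{\dot q}P$. Keeping $h$ fixed in (\ref{eq:P}) gives an upper bound on $\cP(q+s\dot q)$ that is exact at $s=0$. Together with concavity, this yields
\[
\cP(q')-\cP(q)\le\limsup_{s\downarrow0}\frac{\cP(q+s\dot q)-\cP(q)}s\le-\frac12\int_0^1\ip{q'-q}P .
\]
By continuity the same holds for all paths $q'$, which proves the claim.

Next we bound $\cP(q)$. For $1\le l\le K$, Young's inequality and (\ref{eq:T2}) give
\[
\mE\ip\sigma{\Delta_l^{1/2}(\gamma'_l-\gamma_l)}=\mE\ip{\Delta_l^{1/2}M_l}{\gamma'_l-\gamma_l}\le\frac{\zeta_l}2\ip{\Delta_l}{P_l}+\mE\left[U_l(Y_l)-U_{l-1}(Y_{l-1})\right].
\]
For $l=0$ both sides vanish. Since $U_K$ is convex and $U_K(0)=0$, we also have $\mE U_K(Y_K)\le\mE\ip{M_K}{Y_K}=\mE\ip\sigma{Y_K}$. Summing over $l$, we obtain
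\[
\cP(q)\le c\,\mE\ip\sigma w+\frac12\sum_{l=0}^K\zeta_l\ip{\Delta_l}{P_l}-\frac12\ip{q_K}\rho .
\]
Two summations by parts give
\begin{eqnarray*}
\sum_{l=0}^K\zeta_l\ip{\Delta_l}{P_l}-\ip{q_K}\rho+\int_0^1\ip qP&=&-\sum_{l=1}^{K+1}\zeta_l\ip{q_{l-1}}{P_l-P_{l-1}},\\
\chi^\kappa(\rho)-\int_0^1\chi^\kappa(P)&=&\sum_{l=1}^{K+1}\zeta_l\lp\chi^\kappa(P_l)-\chi^\kappa(P_{l-1})\rp.
\end{eqnarray*}
Inserting these into (\ref{eq:hopf}) and using $c\max H^\kappa\le\log Z_N+N\log D$ gives (\ref{eq:dual}).
\end{proof}

\subsection{Finding the schedules}
\label{sec:sched}

An algorithm would like to run the above chain at every site, with the gradient of $H$ as its source of Gaussian noise. The difficulty is that a site receives noise only after other sites have made progress. We therefore stagger the sites. Each site gets a uniform label $u\in(0,1)$ and reaches stage $b$ of its chain at time $bu$.

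Consider interactions with $r$ other sites, each of which makes all its progress at stage $1$. By time $bu$ they have delivered a fraction $\min(1,bu)^r$ of their variance. A \emph{schedule} $f$ specifies the rate $f^2$ at which this variance is consumed. The quantity that counts in the end is the square of the average of $f$ over the labels. The constants (\ref{eq:kappa}) come from the following scalar statement.

\begin{theorem}\label{thm:sched}
Let $d\ge2$ and $r=d-1$. There is a measurable $f_d:(0,\infty)\times(0,1)\to[0,\infty)$ such that, with $\bar f_d(b)=\int_0^1f_d(b,u)du$, one has for all $b$ and $u$
\begin{eqnarray}
\tau(b,u)\triangleq\int_0^bf_d(y,u)^2\frac{dy}y&\le&\min(1,bu)^r,\label{eq:sched1}\\
\Theta(b)\triangleq\int_0^b\bar f_d(y)^2\frac{dy}y&\ge&\kappa_d^2\int_0^1\min(1,bu)^rdu.\label{eq:sched2}
\end{eqnarray}
\end{theorem}

\begin{proof}
We specify $\tau$, which determines $f_d=\sqrt{b\,\partial_b\tau}$. Note that
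\begin{equation}\label{eq:mean}
(r+1)\int_0^1\min(1,bu)^rdu=\begin{cases}b^r,&b\le1,\\ 1+r(1-1/b),&b\ge1.\end{cases}
\end{equation}

\noindent\emph{The case $r=1$.} With $v=bu$, let $\tau=v$ for $v\le2/3$ and $\tau=1-4/(27v^2)$ for $v\ge2/3$. This is an increasing concave $C^1$ function of $v$, so (\ref{eq:sched1}) holds. For $b\le2/3$ we have $\bar f_2(b)=\frac23\sqrt b$. For $b=\frac23e^s$ with $s\ge0$, put $x=s+\frac23$. Integration gives
\[
\bar f_2(b)=\sqrt{\frac23}\,xe^{-s},\qquad \Theta(b)=\frac56-\frac2{9b}\,e^{\frac23-x}\lp x^2+x+\frac12\rp .
\]
The function $e^{2/3-x}(x^2+x+\frac12)$ is largest at $x=(1+\sqrt3)/2$. There the exponential is below $1/2$ and the polynomial equals $2+\sqrt3$. Since $(2+\sqrt3)/9<5/12$, we get $\Theta(b)\ge\frac56-\frac5{12b}$. This is (\ref{eq:sched2}) for $b\ge1$.

The derivative $\Theta'(b)$ equals $4/9$ for $b\le2/3$ and $x^2e^{-3s}$ afterwards, so it is nonincreasing. Hence $\Theta(b)\ge b\,\Theta(1)\ge5b/12$ for $b\le1$, as required.

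\vspace{.05in}
\noindent\emph{The case $r\ge2$.} Put $t=\log b$ and $z=-\log u$, and let
\[
\tau(b,u)=e^{-rz\phi(t/z)},\qquad \phi(v)=\begin{cases}1-v,&v\le3/4,\\ 27/(256v^3),&v\ge3/4.\end{cases}
\]
The function $\phi$ is positive, decreasing, convex, and $C^1$. So $\phi(v)\ge(1-v)_+$, which is (\ref{eq:sched1}). Also $f_d^2=r|\phi'(t/z)|\tau$. For $t\le0$ this gives $\bar f_d=\frac{2\sqrt r}{r+2}e^{rt/2}$, and so
\begin{equation}\label{eq:left}
\Theta(b)=\frac4{(r+2)^2}b^r,\qquad b\le1 .
\end{equation}
For $t>0$, split the integral over $z$ at $4t/3$ and substitute $z=4ts/3$ in the lower part. With $\omega(s)=\frac{4s}3+\frac{rs^4}6$, we find
\begin{equation}\label{eq:Lambda}
\bar f_d(e^t)=\frac{2\sqrt r}{r+2}\Lambda(t),\qquad \Lambda(t)=e^{-t\omega(1)}+\frac{2(r+2)}3\,t\int_0^1s^2e^{-t\omega(s)}ds .
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\Lambda(t)\ge e^{-\eta t},\qquad \eta=\max\lp\frac12,\frac{16-r}{18}\rp .
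\end{equation}

Define $W(\omega(s))=(r+2)s^2/(2+rs^3)$ for $0\le s\le1$, and $W(x)=1$ for $x\ge\omega(1)$. Let $F$ solve $F''(x)=W(x)-1_{\{x>\eta\}}$ with $F(0)=F'(0)=0$. Then
\[
\Lambda(t)-e^{-\eta t}=t\int_0^\infty e^{-tx}F''(x)dx=t^3\int_0^\infty e^{-tx}F(x)dx,
\]
so it suffices to show that $F\ge0$. Integration gives
\begin{equation}\label{eq:F}
F(\omega(s))=\frac{4(r+2)}{27}\lp\frac{s^4}2+\frac{rs^7}7\rp-\frac12(\omega(s)-\eta)_+^2,\qquad F'(\omega(1))=\eta-\frac{16-r}{18}\ge0 .
\end{equation}
Since $\eta<\omega(1)$, the function $F$ is affine and nondecreasing beyond $\omega(1)$. Only the interval $[0,\omega(1)]$ needs to be checked.

Let first $r\le7$. Then $F'(\omega(1))=0$ and $F(\omega(1))=2(r+2)(7-r)/567\ge0$. On $(\eta,\omega(1))$, the sign of $F''(\omega(s))$ is that of
\[
(r+2)s^2-2-rs^3=(1-s)(rs^2-2s-2).
\]
So $F$ is convex on $[0,\eta]$, concave on some $[\eta,x_1]$, and convex on $[x_1,\omega(1)]$, where an interval may be degenerate. The values and slopes at $0$ and $\omega(1)$ show that $F\ge0$ on the two convex pieces. By concavity, $F\geq 0$ between them as well.

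For $r\ge7$ we have $\eta=1/2$, and $F(\omega(s))\ge0$ is equivalent to
\[
\sqrt{\frac{8(r+2)}{27}\lp\frac{s^4}2+\frac{rs^7}7\rp}\ \ge\ \frac{4s}3+\frac{rs^4}6-\frac12 .
\]
We have just proved this for $r=7$. By the AM--GM inequality, the derivative of the left side in $r$ is at least $\sqrt{8s^7/189}\ge s^4/6$. So it holds for all $r\ge7$, and (\ref{eq:claim}) follows.

Since $2\eta\ge1$, (\ref{eq:left})--(\ref{eq:claim}) give for $b\ge1$
\[
\Theta(b)\ge\frac4{(r+2)^2}\lp1+\frac r{2\eta}\lp1-b^{-2\eta}\rp\rp\ge\frac4{(r+2)^2}\lp1+\frac r{2\eta}\lp1-\frac1b\rp\rp .
\]
Compare this bound and (\ref{eq:left}) with (\ref{eq:mean}). The ratio is smallest as $b\to\infty$. Hence (\ref{eq:sched2}) holds with the constant $\frac4{(r+2)^2}(1+\frac r{2\eta})$, which equals $\kappa_d^2$.
\end{proof}

\subsection{Handling the lifted dual}
\label{sec:fix}

We now choose the $Q_l$ in Theorem \ref{thm:dual} to be the covariances that the staggered sites can supply to each other. This choice also makes the last term of (\ref{eq:dual}) negligible.

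Fix $\lambda>1$ and $K$, and set $\zeta_l=l/(K+1)$ and $b_l=\lambda^l$. Let $\pi=(\pi_0,\dots,\pi_{K+1})$ be PSD matrices with sum $\rho$. One should think of $\pi_l$ as the progress made at stage $b_l$. The average progress by time $v$ is then
\begin{equation}\label{eq:R}
R(v)=\sum_{l=0}^{K+1}\min(1,v/b_l)\,\pi_l .
\end{equation}

Let $r=d-1\ge1$ and consider a product $\prod_{i=1}^r\min(1,v/b_{l_i})$. As a function of $v^r$ it is a geometric mean of nonnegative concave functions, and so it is concave. It is linear near zero, vanishes at zero, and is eventually equal to one. It can therefore be written as $\int\min(1,v/x)^r\mu_{l_1\dots l_r}(dx)$ for a compactly supported probability measure $\mu_{l_1\dots l_r}$ on $(0,\infty)$. By multilinearity,
\begin{equation}\label{eq:mix}
\nabla\chi_d(R(v))=\int\min(1,v/x)^{d-1}G_d(dx),\qquad G_d=\sum_{l_1,\dots,l_{d-1}}\Xi_d(\pi_{l_1},\dots,\pi_{l_{d-1}})\,\mu_{l_1\dots l_{d-1}},
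\end{equation}
and $G_d$ is a measure with PSD values. We apply the schedule $f_d$ to each component of this mixture. That is, we define $D\times D$ matrices $Q(b)$, $S(b,u)$, and $T(b,u)$ by
\begin{equation}\label{eq:block}
\begin{pmatrix}Q(b)&S(b,u)\\ S(b,u)&T(b,u)\end{pmatrix}
=\begin{pmatrix}C_1&C_1\\ C_1&C_1\end{pmatrix}
+\sum_{d=2}^p\int\left[\int_0^{b/x}\begin{pmatrix}\bar f_d^{\,2}&\bar f_df_d\\ \bar f_df_d&f_d^2\end{pmatrix}(y,u)\,\frac{dy}y\right]\otimes G_d(dx).
\end{equation}
This block matrix is PSD and nondecreasing in $b$. Theorem \ref{thm:sched} and (\ref{eq:mix}) give
\begin{equation}\label{eq:QST}
\int_0^1S(b,u)du=Q(b),\qquad T(b,u)\preceq\nabla\chi(R(bu)),\qquad Q(b)\succeq\int_0^1\nabla\chi^\kappa(R(bu))du .
\end{equation}
By Jensen's inequality, also $Q(b)\preceq\int_0^1T(b,u)du\preceq\nabla\chi(\rho)$.

\begin{theorem}\label{thm:fix}
For every $c>0$ there is a choice of $\pi$ with the following properties. The chain of Theorem \ref{thm:dual} with $Q_l=Q(b_{l+1})$, $0\le l\le K$, satisfies $P_l-P_{l-1}=\pi_l$ for $0\le l\le K+1$, and
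\begin{equation}\label{eq:fix}
E(\nu)\le\mE\ip\sigma w+\frac{\log D}c+\frac{c\,\chi(\rho)}{2(K+1)\log\lambda}.
\end{equation}
\end{theorem}

\begin{proof}
The possible $\pi$ form a compact convex set, and each $Q(b_{l+1})$ is a polynomial in $\pi$. So $\pi\mapsto(P_l-P_{l-1})_l$ is a continuous map of this set into itself. Let $\pi$ be any fixed point, which exists by Brouwer's theorem.

Fix $d$. For ${\bf l}=(l_1,\dots,l_d)$ put $n_{\bf l}=\ip{C_d}{\pi_{l_1}\otimes\dots\otimes\pi_{l_d}}$. These numbers are nonnegative and sum to $\chi_d(\rho)$. Since $P_l=\pi_0+\dots+\pi_l$,
\begin{equation}\label{eq:max}
\sum_l\log b_l\,\lp\chi_d(P_l)-\chi_d(P_{l-1})\rp=\sum_{\bf l}n_{\bf l}\max_i\log b_{l_i}.
\end{equation}
Let $u_1,\dots,u_d$ be independent and uniform on $(0,1)$, and let $I$ be the index that maximizes $b_{l_i}u_i$. Then
\[
\mP(I=i)=\int_0^1\prod_{i'\ne i}\min(1,b_{l_i}u/b_{l_{i'}})du .
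\]
So (\ref{eq:Xi}) and (\ref{eq:R}) give
\begin{equation}\label{eq:last}
\sum_l\log b_l\int_0^1\ip{\nabla\chi_d(R(b_lu))}{\pi_l}du=\sum_{\bf l}n_{\bf l}\,\mE\log b_{l_I}.
\end{equation}
For every $i$ we have $b_{l_I}\ge b_{l_I}u_I\ge b_{l_i}u_i$, and $\mE\log u_i=-1$. Hence $\mE\log b_{l_I}\ge\max_i\log b_{l_i}-1$, and (\ref{eq:max}) exceeds (\ref{eq:last}) by at most $\chi_d(\rho)$.

We multiply by $\kappa_d^2$ and sum over $d$. Since $\log b_l\ge0$, the last inequality in (\ref{eq:QST}) gives
\[
\sum_{l=1}^{K+1}\log b_l\,\Big(\chi^\kappa(P_l)-\chi^\kappa(P_{l-1})-\ip{Q(b_l)}{\pi_l}\Big)\le\chi^\kappa(\rho)\le\chi(\rho).
\]
Finally, $Q(b_l)=Q_{l-1}$ and $\zeta_l=\log b_l/((K+1)\log\lambda)$. So (\ref{eq:fix}) follows from (\ref{eq:dual}).
\end{proof}

\subsection{Converting site rules into algorithms}
\label{sec:iamp}

The next lemma says that orthogonal steps produce fresh Gaussian gradients. It concerns only the polynomial (\ref{eq:H}) on $\mR^{D\times N}$, and it will be used again in Section \ref{sec:hard}.

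Fix $J$. Consider random subspaces $\{0\}=V_0\subset\dots\subset V_J$ of $\mR^N$ of bounded dimension, and random matrices $0=X_0,X_1,\dots,X_J\in\mR^{D\times N}$ with $\|X_j\|/\sqrt N$ bounded. Let $\cG_{-1}$ be generated by initial randomness independent of the tables. Let $\cG_j$ be generated by $\cG_{j-1}$, by fresh independent randomness, and by all contractions
\begin{equation}\label{eq:reveal}
\sum_{i_1,\dots,i_d}g_{i_1\dots i_d}\,v_1(i_1)\cdots v_d(i_d),\qquad d\le p,\quad\mbox{with at least $d-1$ of the vectors $v_1,\dots,v_d$ in $V_j$}.
\end{equation}
The gradient of $H$ at any $\cG_j$-measurable matrix with rows in $V_j$ is then $\cG_j$-measurable.

\begin{lemma}\label{lem:fresh}
Assume that $V_{j+1}$ and $X_{j+1}$ are $\cG_j$-measurable, and that the rows of $X_{j+1}-X_j$ lie in $V_{j+1}\cap V_j^\perp$. Put $\hat F_j=\nabla\chi(X_jX_j^T/N)$ and $\hat F_{-1}=0$. Then there are $\cG_j$-measurable standard normal matrices $\Gamma_j\in\mR^{D\times N}$, each independent of $\cG_{j-1}$, such that
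\begin{equation}\label{eq:fresh}
H(X_J)=\sum_{j=0}^{J-1}\ip{(\hat F_j-\hat F_{j-1})^{1/2}\Gamma_j}{X_J}+O_{\mP}(\sqrt N).
\end{equation}
Given $\nabla H(X_0),\dots,\nabla H(X_j)$, the matrix $\Gamma_j$ can be generated in $O(N)$ operations.
\end{lemma}

\begin{proof}
The tables of order $d$ form a Gaussian tensor with covariance $C_d\otimes I$. In (\ref{eq:reveal}) we reveal its projections onto increasing subspaces of $(\mR^N)^{\otimes d}$, each determined by what was revealed before. By induction, given $\cG_j$, the projection onto the orthogonal complement has the law that it would have for a deterministic $V_j$. This complement contains all products with at least two factors in $V_j^\perp$.

Let $\Pi_j$ be the projection onto $V_j^\perp$. For $j\ge1$, expand $(\nabla H(X_j)-\nabla H(X_{j-1}))\Pi_j$ multilinearly. Every term has one factor in $V_j^\perp$ and another one from $X_j-X_{j-1}$, and both lie in $V_{j-1}^\perp$. Given $\cG_{j-1}$, this matrix is therefore centered Gaussian, and its covariance can be computed as if the $X$'s were deterministic. Differentiating the covariance of $H$ and using $X_jX_{j-1}^T=X_{j-1}X_{j-1}^T$, we find that it equals $(\hat F_j-\hat F_{j-1})\otimes\Pi_j$.

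Add fresh noise with covariance $(\hat F_j-\hat F_{j-1})\otimes(I-\Pi_j)$ and call the result $Z_j$. Put also $Z_0=\nabla H(0)$. With further fresh noise on the kernel of $\hat F_j-\hat F_{j-1}$, we can write $Z_j=(\hat F_j-\hat F_{j-1})^{1/2}\Gamma_j$ with $\Gamma_j$ as stated. By construction, $\nabla H(X_j)\Pi_j=\sum_{i\le j}Z_i\Pi_j$.

Every term of $H(X_{j+1})-H(X_j)-\ip{\nabla H(X_j)}{X_{j+1}-X_j}$ has two factors in $V_j^\perp$. Given $\cG_j$, this remainder is centered Gaussian with variance $O(N)$. Hence
\[
H(X_J)=\sum_{j<J}\sum_{i\le j}\ip{Z_i}{X_{j+1}-X_j}+O_\mP(\sqrt N)=\sum_{i<J}\ip{Z_i}{X_J-X_i}+O_\mP(\sqrt N).
\]
Since $X_i$ is $\cG_{i-1}$-measurable, $\ip{Z_i}{X_i}=O_\mP(\sqrt N)$, and (\ref{eq:fresh}) follows.
\end{proof}

A \emph{site rule} consists of a seed, centered Gaussian vectors $z_0,\dots,z_{J-1}\in\mR^D$, and random vectors $0=m_0,m_1,\dots,m_J\in\mR^D$ of norm at most $2$. The seed and the $z_j$ are mutually independent, and $m_{j+1}$ is a function of the seed and of $z_0,\dots,z_j$. With $F_j=\nabla\chi(\mE m_jm_j^T)$ and $F_{-1}=0$, we require
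\begin{equation}\label{eq:rule}
\mE(m_{j+1}-m_j)m_i^T=0\quad(i\le j),\qquad \mbox{Cov}(z_j)=F_j-F_{j-1}.
\end{equation}

\begin{theorem}\label{thm:iamp}
For every site rule there is an algorithm that evaluates $\nabla H$ at $J$ points, runs the rule once at each site, and performs $O(N)$ further operations. Its output ${\bf m}_J\in\mR^{D\times N}$ has independent columns distributed as $m_J$, and
\[
\frac1NH({\bf m}_J)\longrightarrow\mE\ip{m_J}{z_0+\dots+z_{J-1}}\qquad\mbox{in probability}.
\]
\end{theorem}

\begin{proof}
Give the sites independent seeds and start from $X_0={\bf m}_0=0$. At step $j$, generate $\Gamma_j$ as in Lemma \ref{lem:fresh}. Feed the $i$th column of $(F_j-F_{j-1})^{1/2}\Gamma_j$ to the rule at site $i$ as its $z_j$. This yields a matrix ${\bf m}_{j+1}$. Let $V_{j+1}$ be the span of the rows of ${\bf m}_1,\dots,{\bf m}_{j+1}$, and set
\[
X_{j+1}=X_j+({\bf m}_{j+1}-{\bf m}_j)\Pi_j .
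\]
The assumptions of the lemma hold at each step, so the sites carry exactly independent copies of the rule.

Choose an $L^2$-orthonormal basis for the span of the coordinates of $m_1,\dots,m_j$. Evaluated at the $N$ sites, it gives vectors that almost surely span $V_j$. By the law of large numbers, their Gram matrix is $N(I+o_\mP(1))$. By (\ref{eq:rule}), their inner products with the rows of ${\bf m}_{j+1}-{\bf m}_j$ are $o_\mP(N)$. Hence $\|X_j-{\bf m}_j\|=o_\mP(\sqrt N)$ and $\hat F_j\to F_j$ in probability, for all $j$. The claim now follows from (\ref{eq:fresh}), (\ref{eq:lip}), and the law of large numbers.
\end{proof}

\subsection{Combining the four steps}
\label{sec:combine}

\begin{theorem}\label{thm:main}
Consider any problem of order $p$, and let $\epsilon\in(0,1)$. There is a gradient algorithm with $O(\epsilon^{-6})$ evaluations whose output $\hat x\in\cX_N$ satisfies, w.h.p.,
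\begin{equation}\label{eq:main}
H(\hat x)\ \ge\ \mE\max_{x\in\cX_N}\sum_{d=1}^p\kappa_dH_d(x)-\frac\epsilon2N\ \ge\ \kappa_p\max_{x\in\cX_N}H(x)-\epsilon N .
\end{equation}
It first selects one feasible type, without looking at the tables, by scanning the at most $(N+1)^D$ types. After that it performs $O(N)$ operations besides the gradient evaluations.
\end{theorem}

\begin{proof}
Since $\kappa_d\ge\kappa_p$ for $d\le p$, the second inequality follows from the Sudakov--Fernique inequality and Gaussian concentration. For small $\delta\le1/(2D)$, we prove the first one with error $C\sqrt\delta N$, using $O(\delta^{-3})$ evaluations. The theorem follows on taking $\delta$ to be a small multiple of $\epsilon^2$.

\vspace{.05in}
\noindent\emph{1) Choosing the type.} Let $\cN$ be a finite set of positive probability vectors that is $\delta$-dense in total variation. Among its points within $\delta$ of a feasible type, let $\nu$ maximize $E(\nu)$. Every feasible type is within $\delta$ of one of these points. So (\ref{eq:lip}) and Gaussian concentration give, for large $N$,
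\begin{equation}\label{eq:net}
\mE\max_{\cX_N}H^\kappa\le N\lp E(\nu)+C\sqrt\delta\rp .
\end{equation}
Take $\lambda=1+\delta$ and $c=1/\delta$. Let $K$ and $L$ be the smallest integers with $(K+1)\log\lambda\ge\delta^{-2}$ and $\lambda^{-L}\le\delta$. Theorem \ref{thm:fix} provides $\pi$, $\sigma$, and $w$ with $E(\nu)\le\mE\ip\sigma w+C\delta$.

\vspace{.05in}
\noindent\emph{2) Making the chain finite.} The letter $\sigma$ is a measurable function of $(\gamma_0,\dots,\gamma_{K+1})$. Choose a letter-valued function $\tilde\sigma$, constant on the cells of a finite product grid, with $\mP(\tilde\sigma\ne\sigma)\le\delta^2/8$. Put $\tilde M_l=\mE[\tilde\sigma\,|\,\gamma_0,\dots,\gamma_l]$ for $0\le l\le K+1$. Put also $\tilde M_l=0$ for $l<0$ and $\tilde M_l=\tilde\sigma$ for $l>K+1$. All of these are finite lookup tables. Since $\mE\|\tilde\sigma-\sigma\|^2\le\delta^2/4$ and $\mE\|w\|^2\le C$,
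\begin{equation}\label{eq:tilde}
\mE\tilde M_l\tilde M_l^T\succeq P_l-\delta I\quad(0\le l\le K+1),\qquad \mE\ip{\tilde\sigma}w\ge E(\nu)-C\delta .
\end{equation}

\vspace{.05in}
\noindent\emph{3) Staggering the sites.} Let $u$ be uniform on $(0,1)$. The \emph{head start} $a$ is the largest integer in $[0,L]$ with $u\le\lambda^{-a}$. Let $\theta$ be uniform on $\{-1,1\}^D$, and take $a$, $\theta$, and $(\gamma_l)_l$ independent. Set $J=K+L+3$, $m_0=0$, and, for $1\le j\le J$,
\[
l(j)=j-2-L+a,\qquad v_j=\lambda^{j-2-L},\qquad m_j=\sqrt{2\delta}\,\theta+\tilde M_{l(j)} .
\]
Thus $m_1=\sqrt{2\delta}\,\theta$ and $m_J=\sqrt{2\delta}\,\theta+\tilde\sigma$. The vector $\theta$ is centered, $(\tilde M_l)_{l\ge0}$ is a martingale, and $\tilde M_l=0$ for $l<0$. Conditioning on $a$ therefore gives the first condition in (\ref{eq:rule}).

We have $\mP(a\ge i)\ge\min(1,\lambda^{-i})-\delta$ for every integer $i$. Hence $\mP(l(j)\ge l)\ge\min(1,v_j/b_l)-\delta$. By (\ref{eq:tilde}), (\ref{eq:R}), and $\rho\preceq I$,
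\begin{equation}\label{eq:supply}
\mE m_jm_j^T\succeq\delta I+\sum_{l=0}^{K+1}\mP(l(j)\ge l)\,\pi_l\succeq R(v_j),\qquad 1\le j\le J .
\end{equation}
This fixes the law of the $m_j$, and with it the $F_j$ and the law of the $z_j$. It remains to produce the $\gamma_l$ from the $z_j$ in time.

\vspace{.05in}
\noindent\emph{4) Coupling the chain to the gradients.} Let $S_a(b)$ and $T_a(b)$ be the conditional expectations of $S(b,u)$ and $T(b,u)$ given $a$. Given $a$, we want independent centered Gaussian pairs $(\gamma_l,y_l)$, $0\le l\le K$, with $\gamma_l$ standard normal and
\[
\mbox{Cov}\lp\sum_{l'\le l}\begin{pmatrix}w_{l'}\\ y_{l'}\end{pmatrix}\rp=\begin{pmatrix}Q(b_{l+1})&S_a(b_{l+1})\\ S_a(b_{l+1})&T_a(b_{l+1})\end{pmatrix}.
\]
This law exists because (\ref{eq:block}) is PSD and nondecreasing. The component of $\gamma_l$ in the kernel of $Q_l-Q_{l-1}$ is taken independent of $y_l$. Then
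\[
\mE[y_l\,|\,\gamma_0,\dots,\gamma_{K+1},a]=\mbox{Cov}(y_l,w_l\,|\,a)\,(Q_l-Q_{l-1})^{+}w_l,
\]
where $+$ denotes the pseudoinverse. By the first identity in (\ref{eq:QST}), the average of $\mbox{Cov}(y_l,w_l\,|\,a)$ over $a$ is $Q_l-Q_{l-1}$. Therefore
\begin{equation}\label{eq:unbiased}
\mE[y_l\,|\,\gamma_0,\dots,\gamma_{K+1}]=w_l .
\end{equation}

We generate these pairs so that, for each $0\le j<J$,
\begin{equation}\label{eq:reserve}
z_0+\dots+z_j=\lambda^{1-p}\sum_{0\le l\le\min(l(j+1),K)}y_l+r_j .
\end{equation}
Here, given $a$, the reserve $r_j$ must be centered Gaussian and independent of the pairs generated so far. We start from $r_{-1}=0$. If $l=l(j+1)$ is not in $[0,K]$, we set $r_j=r_{j-1}+z_j$. Otherwise $j\ge1$ and $b_{l+1}u\le\lambda^{l+1-a}=\lambda^2v_j$. By (\ref{eq:supply}), $R(\lambda^2v_j)\preceq\lambda^2R(v_j)\preceq\lambda^2\mE m_jm_j^T$. So (\ref{eq:QST}) and (\ref{eq:mono}) give
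\[
\lambda^{2(1-p)}\,T_a(b_{l+1})\preceq\lambda^{2(1-p)}\,\nabla\chi(R(\lambda^2v_j))\preceq F_j .
\]
Subtracting the covariance already consumed, we see that, given $a$, the covariance of $r_{j-1}+z_j$ dominates that of $\lambda^{1-p}y_l$. Using independent Gaussian noise, we can then split $r_{j-1}+z_j$ into independent Gaussian vectors $\lambda^{1-p}y_l$ and $r_j$. We draw $\gamma_l$ from its conditional law given $y_l$ and $a$. This completes the induction.

Let the seed contain $a$, $\theta$, $\gamma_{K+1}$, and all the auxiliary noise. Then $m_{j+1}$ is a function of the seed and of $z_0,\dots,z_j$. We have obtained a site rule, and it consists of finitely many linear maps and table lookups.

\vspace{.05in}
\noindent\emph{5) Computing the value.} Neither $\theta$ nor the final reserve contributes to the expectation below. So (\ref{eq:reserve}), (\ref{eq:unbiased}), and (\ref{eq:tilde}) give
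\[
\mE\ip{m_J}{z_0+\dots+z_{J-1}}=\lambda^{1-p}\sum_{l=0}^K\mE\ip{\tilde\sigma}{y_l}=\lambda^{1-p}\,\mE\ip{\tilde\sigma}w\ge E(\nu)-C\delta .
\]
Run the algorithm of Theorem \ref{thm:iamp} and remove the term $\sqrt{2\delta}\,\theta$ at each site. The type of the resulting assignment is w.h.p.\ within $\delta$ of $\nu$. Change $O(\delta N)$ letters to reach the selected feasible type. By (\ref{eq:lip}), these two modifications cost at most $C\sqrt\delta N$. A comparison with (\ref{eq:net}) completes the proof.
\end{proof}

For submatrices we can use the first inequality in (\ref{eq:main}), in which the terms of order one are not damped.

\begin{corollary}\label{cor:lasp}
Assume (\ref{eq:regime}), and let $\varrho=\min(\beta_1/\alpha,\beta_2)$ and $\epsilon>0$. There is a randomized algorithm with $O(n^2)$ operations that w.h.p.\ finds a $k_1\times k_2$ submatrix of $A$ whose average is at least
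\[
\lp\sqrt{\frac{5+\varrho}6}-\epsilon\rp\xi .
\]
\end{corollary}

\begin{proof}
W.h.p.\ the maximum of $y^TAx$ is of order $n^{3/2}$, and the operator norm of $A$ is $O(\sqrt n)$. Deleting $\delta n$ rows and columns, or changing $k_1$ and $k_2$ by $\delta n$, therefore causes a relative error $O(\sqrt\delta)$. So we may assume that $m$, $n$, $k_1$, and $k_2$ are fixed integer multiples of $N$.

Put $\varrho_1=k_1/m$, $\varrho_2=k_2/n$, $\bar y=y-\varrho_1\1$, and $\bar x=x-\varrho_2\1$. For feasible pairs, $\bar y$ and $\bar x$ are orthogonal to $\1$. The components of $A$ that act on $\bar y\otimes\1$, $\1\otimes\bar x$, and $\bar y\otimes\bar x$ are independent. Completing each with fresh noise in the missing directions, we obtain independent standard normal arrays ${\bf h}$, ${\bf g}$, and $A'$ such that, on the feasible set,
\[
y^TAx=\varrho_1\varrho_2\1^TA\1+\underbrace{\varrho_2\sqrt n\,{\bf h}^T\bar y+\varrho_1\sqrt m\,{\bf g}^T\bar x}_{\sqrt NH_1}+\underbrace{\bar y^TA'\bar x}_{\sqrt NH_2}.
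\]
The first term is $O_\mP(n)$ and can be ignored.

Give each site $m/N$ rows and $n/N$ columns, and let its letter record which of them are selected. Then $H_1+H_2$ defines a problem of order $2$. Its feasible types lie in a fixed rational polytope, so no scan is needed. Indeed, in the first step of the proof of Theorem \ref{thm:main} we may maximize over the points of $\cN$ within $\delta$ of this polytope. We then use a fixed rational point of the polytope within $2\delta$ of $\nu$, and we may assume that its denominator divides $N$.

Take two feasible pairs. Let $s_1$ be the cosine of the angle between the two $\bar y$'s, and $s_2$ that between the two $\bar x$'s. Up to a common factor, the increments of $H_1$ and $H_2$ have variances
\[
d_1=\frac{\varrho_2}{1-\varrho_2}(1-s_1)+\frac{\varrho_1}{1-\varrho_1}(1-s_2),\qquad d_2=1-s_1s_2\le(1-s_1)+(1-s_2).
\]
Hence $d_1\ge\varrho(d_1+d_2)$, and so $d_1+\frac56d_2\ge\frac{5+\varrho}6(d_1+d_2)$. By the Sudakov--Fernique inequality,
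\[
\mE\max(H_1+\kappa_2H_2)\ge\sqrt{\frac{5+\varrho}6}\ \mE\max(H_1+H_2).
\]
Theorem \ref{thm:main} and Gaussian concentration finish the proof.
\end{proof}

For square problems with $\beta_1=\beta_2=0.1$, $0.5$, and $0.88$, which are among those simulated in \cite{Stojnic26}, the guaranteed fractions exceed $0.92$, $0.95$, and $0.98$.

\section{Double-checking tightness}
\label{sec:hard}

Let now $A$ be an $N\times\dots\times N$ tensor of order $p$ with independent standard normal entries, and let $k=\lfloor\beta N\rfloor$. The largest average subtensor problem asks to maximize $A(x)=\ip A{x^1\otimes\dots\otimes x^p}$ over unit vectors $x^s\in\{0,1/\sqrt k\}^N$. Up to scaling, it is a problem of order $p$ with alphabet $\{0,1\}^p$. Its objective (\ref{eq:H}) is $A(\cdot)$ composed with a fixed linear map, so each gradient of $H$ can be computed from one gradient of $A(\cdot)$.

The following theorem is an analogue, for gradient algorithms in the linear regime, of the bound for online algorithms in \cite{BhaGG26}. The algorithm may do unlimited computation between evaluations.

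\begin{theorem}\label{thm:hard}
For every $p\ge2$ and $\epsilon>0$ there is $\beta_0>0$ such that the following holds for all $\beta\in(0,\beta_0)$. The output $\hat x$ of any gradient algorithm for the largest average subtensor problem satisfies, w.h.p.,
\[
A(\hat x)\le\lp\frac{2\sqrt p}{p+1}+\epsilon\rp\max_xA(x).
\]
\end{theorem}

\begin{proof}
Put $t=\sqrt{2\log(1/\beta)}$. For overlaps $R^s\in[0,1]$ we have $1-\prod_sR^s\ge\frac1p\sum_s(1-R^s)$. The Sudakov--Fernique inequality thus bounds $\mE\max A$ from below by $\sqrt{p/k}$ times the expected sum of the $k$ largest of $N$ standard normals. With concentration, w.h.p.,
\begin{equation}\label{eq:optlow}
\max_xA(x)\ge(\sqrt p-o_\beta(1))\,t\sqrt k,
\end{equation}
where $o_\beta(1)\to0$ as $\beta\to0$. We now bound $A(\hat x)$. Fix an integer $M$ and put $\eta=1/M$.

\vspace{.05in}
\noindent\emph{1) Linearizing.} Count the output as the last of $J$ queries. We can build orthonormal vectors $v_1,\dots,v_{pJ}$ so that $V_j=\mbox{span}(v_1,\dots,v_{pj})$ contains all components of the first $j$ queries. The vectors $v_1,\dots,v_{pj}$ can be chosen to depend only on the first $j-1$ answers and on the algorithm's own randomness.

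The coordinates of each $\hat x^s$ in this basis form a unit vector of $\mR^{pJ}$. Take a finite net of the unit sphere of $\mR^{pJ}$ with mesh $\min(\eta,\sqrt\beta)$. Its size does not depend on $N$. The w.h.p.\ statements below therefore hold simultaneously for all $p$-tuples of net points.

Fix such a tuple. Let $x^s$ be the vector whose coordinates are its $s$th member, and let $x_j^s$ be the projection of $x^s$ onto $V_j$. The numbers
\[
R_j^s=\|x_j^s\|^2,\qquad q_j^s=\prod_{s'\ne s}R_j^{s'}
\]
are deterministic. We apply Lemma \ref{lem:fresh} with $D=p$ and $\chi(R)=R_{11}\cdots R_{pp}$ to the matrices with rows $\sqrt Nx_j^s$. It gives
\[
A(x)=\sum_{s=1}^p\ip{B^s_{J-1}}{x^s}+O_\mP(1).
\]
Here $B_j^s$ has independent $N(0,q_j^s)$ entries, and $B^s_{J-1}-B^s_j$ is independent of $\cG_j$. For the tuple closest to the output, (\ref{eq:lip}) and the choice of mesh give, w.h.p.,
\begin{equation}\label{eq:linear}
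A(\hat x)\le\sum_{s=1}^p\ip{B^s_{J-1}}{\hat x^s}+C\sqrt k .
\end{equation}

\vspace{.05in}
\noindent\emph{2) Sites chosen early gain little later.} Fix $s$ and drop it from the notation. Let $\mathcal S$ be the support of $\hat x$. For $1\le i\le M$, let $j_i$ be the first $j$ with $R_j\ge i\eta$. Let $\mathcal I_i$ be the set of coordinates where $|x_{j_i}|\ge\eta/\sqrt k$. This set is $\cG_{j_i-1}$-measurable and has at most $k/\eta^2$ elements. Moreover,
\[
R_{j_i}=\ip x{x_{j_i}}\le\eta+\ip{\hat x}{x_{j_i}}\le2\eta+\sqrt{\frac{|\mathcal S\cap \mathcal I_i|}k R_{j_i}}\le2\eta+\frac{|\mathcal S\cap \mathcal I_i|}{2k}+\frac{R_{j_i}}2 .
\]
Hence $|\mathcal S\cap \mathcal I_i|\ge(i-4)\eta k$.

Let $\mathcal S_i$ consist of the points of $\mathcal S$ that lie in $\mathcal I_i$ but in no earlier $\mathcal I_{i'}$, and let $\mathcal S_{M+1}$ be the rest of $\mathcal S$. Put $a_i=\sqrt{q_{j_i-1}}$ for $i\le M$ and $a_{M+1}=1$. This sequence is nondecreasing. We use two facts, both of which hold w.h.p.
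\begin{itemize}
\item By independence, the restriction of $B_{J-1}-B_{j_i-1}$ to $\mathcal I_i$ has norm at most $2\sqrt k/\eta$.
\item For a standard normal $\gamma$ we have $\mE(\gamma-t)_+\le\beta/\sqrt{2\pi}$. So the sum of the entries of $B_j$ over any set $\mathcal S'$ is at most $\sqrt{q_j}\,t|\mathcal S'|+k$.
\end{itemize}
Together they give
\begin{equation}\label{eq:classes}
\ip{B_{J-1}}{\hat x}\le t\sqrt k\sum_{i=1}^{M+1}a_i\frac{|\mathcal S_i|}k+\frac{C\sqrt k}{\eta^2}.
\end{equation}
Since $|\mathcal S_1\cup\dots\cup \mathcal S_i|\ge(i-4)\eta k$, a summation by parts and the monotonicity of $q_j$ yield
\begin{equation}\label{eq:abel}
\sum_{i=1}^{M+1}a_i\frac{|\mathcal S_i|}k\le4\eta+\eta\sum_{i=1}^Ma_i\le5\eta+\sum_{j=1}^J(R_j-R_{j-1})\sqrt{q_{j-1}} .
\end{equation}

\vspace{.05in}
\noindent\emph{3) Summing over $s$.} Interpolate the values $y_s=\sqrt{R_j^s}$ linearly in $j$, and let $\bar y=\frac1p\sum_sy_s$. By monotonicity and the AM--GM inequality,
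\[
\sum_{s=1}^p\sum_{j=1}^J(R_j^s-R^s_{j-1})\sqrt{q^s_{j-1}}\le\int2\prod_sy_s\ d\Big(\sum_sy_s\Big)\le2p\int_0^1\bar y^{\,p}d\bar y=\frac{2p}{p+1}.
\]
Combining this with (\ref{eq:linear})--(\ref{eq:abel}), we get, w.h.p.,
\[
A(\hat x)\le\lp\frac{2p}{p+1}+5p\eta+\frac C{\eta^2t}\rp t\sqrt k ,
\]
where $C$ depends only on $p$. Take $\eta$ small, then $\beta$ small, and compare with (\ref{eq:optlow}).
\end{proof}

\begin{corollary}\label{cor:sharp}
Let $\kappa_p^*$ be the supremum of the constants $\kappa$ with the following property: for every problem of order $p$ and every $\epsilon>0$, some gradient algorithm w.h.p.\ reaches $\kappa\max_{\cX_N}H-\epsilon N$. Then $\kappa_p\le\kappa_p^*\le2\sqrt p/(p+1)$ for all $p\ge2$. In particular,
\[
\kappa_p^*=\frac{2\sqrt p}{p+1}\quad\mbox{for all }p\ge8,\qquad\mbox{and}\qquad \sqrt{\frac56}\le\kappa_2^*\le\frac{2\sqrt2}3 .
\]
\end{corollary}

\begin{proof}
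The lower bound is Theorem \ref{thm:main}. The upper bound follows from Theorem \ref{thm:hard}, since by (\ref{eq:optlow}) the subtensor optimum is of order $N$ in the normalization (\ref{eq:H}).
\end{proof}

\section{Conclusion}
\label{sec:conc}

We have shown that the SCG of a Gaussian mean-field problem over a finite alphabet is bounded in terms of the order of its interactions alone. For the largest average submatrix problem, an algorithm that runs in time linear in the input loses less than $9\%$, whatever the proportional dimensions. For orders $p\ge8$, the ratio $2\sqrt p/(p+1)$, first found for greedy search of small subtensors, can be reached in every problem of the class. Gradient algorithms cannot guarantee more.

The main question left open is the value of $\kappa_p^*$ for $p\le7$, and in particular whether $\kappa_2^*=2\sqrt2/3$. Any improvement of the scalar inequality in Theorem \ref{thm:sched} would directly improve Theorem \ref{thm:main}. Our hardness result covers only gradient algorithms and says nothing about general polynomial time computation. Finally, we have not bounded the size of the lookup tables, so a practical implementation remains to be found.

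\end{document}
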